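# Backpropagation scaling without commuting generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bowles, Wierichs and Park showed that a single circuit suffices to estimate the whole gradient of a parameterised quantum circuit, provided that its generators commute with one another and either commute or anticommute with the observable. Here we remove both conditions. For arbitrary generators, input state and observable, one fixed measurement of the output gives unbiased estimates of all partial derivatives. Their variance is independent of the depth and is controlled by $\kappa$, the largest ratio of dimension to rank among the simple ideals of the dynamical Lie algebra. For Pauli generators and an observable of unit norm, $M$ shots give variance at most $4\kappa/M$, and this bound is sharp. We deduce that, on unknown inputs, a family of Pauli gate sets has backpropagation scaling at all depths exactly when $\kappa$ is bounded. We also obtain constant-overhead gradients for linear-optical and quantum signal processing circuits of any depth.

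## 1 Introduction

The size of the models that can be trained by gradient descent depends on the price of a gradient. For a neural network, backpropagation keeps that price close to the price of one evaluation. For a parameterised quantum circuit, the parameter-shift rule needs separate experiments for each parameter, and Abbas et al. [2] showed that single-copy measurements of an unknown input cannot match backpropagation in general.

Bowles, Wierichs and Park [1] therefore turned to structured circuits. Their main theorem extracts the full gradient from one circuit when the generators commute and each of them commutes or anticommutes with the observable. For $B$ commuting blocks with fixed mutual commutation relations they use $2B-1$ circuits, and they ask how expressive such models can be.

Several works have since widened the picture. The reversed Hadamard tests of Li et al. [3] apply the observable as a gate and measure the generators, so that commuting generators can be grouped. Chinzei et al. [4] proved a trade-off between expressivity and the number of derivatives whose observables commute. Heidari et al. [5] reconstruct the gradient from Hadamard tests on a basis of the dynamical Lie algebra (DLA), with a shot count that grows with its dimension unless a shadow norm is bounded. For general circuits, shadow tomography now achieves fixed accuracy in polynomial time with polylogarithmically many jointly measured copies [6]. That guarantee gives neither unbiasedness nor a small time overhead.

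In this work we show that the single-circuit theorem of [1] needs no commutation assumption (Sec. 3). Non-commutativity costs a factor in the variance that depends only on the gate set, and that can be constant even for a DLA of exponential dimension. For the two-block example of [1], it is at most three however often the blocks are repeated. We then prove matching lower bounds and classify the Pauli gate sets with backpropagation scaling (Sec. 4). Finally, we give two further families with constant overhead at unbounded depth (Sec. 5).

Our estimator combines the exchange of roles in [3] with a measurement in generalised coherent states. The shift that makes this measurement unbiased is known from the theory of upper symbols [7] and from Tuynman's relation [8]. It was used for tomography with the unitary group by Pelecanos, Spilecki and Wright [9], and with the spin group by Rubin [10], who anticipates its use for all compact groups. The ratio of dimension to rank appears in fermionic shadows [11] and in the group shadows of West et al. [12]. For an element $X$ of a simple DLA with non-degenerate weights, the general variance bounds of [12] are $\kappa^2\|X\|^2$ and $\kappa\operatorname{tr}X^2$. What we add is an operator-norm bound linear in $\kappa$ for every representation, a proof of optimality, and the consequences for gradients.

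## 2 Backpropagation scaling and the dynamical Lie algebra

A *gate set* $\mathcal G$ is a finite set of Hermitian operators on $N$ qubits. A circuit over $\mathcal G$ has the form
$$
C(\boldsymbol\theta)=\operatorname{tr}(\mathcal H\rho_{\boldsymbol\theta}),\qquad \rho_{\boldsymbol\theta}=U\rho\,U^\dagger,\qquad U=U_n\cdots U_1,\qquad U_j=e^{-i\theta_jG_j},\tag{1}
$$
with $G_j\in\mathcal G$. The observable $\mathcal H$ and the input $\rho$ are arbitrary. In [1], $\rho=V|0\rangle\langle0|V^\dagger$.

**Definition 2.1** (backpropagation scaling [1]). A gradient method has backpropagation scaling if it gives unbiased estimates of all $n$ partial derivatives with variance $\mathcal O(1/M)$, using at most $\mathcal O(\log n)$ times the time and memory of $M$ shots of the original circuit.

The DLA $\mathfrak g$ is the smallest real space of Hermitian operators that contains $\mathcal G$ and is closed under $i[\cdot,\cdot]$. It splits into its centre $\mathfrak g_0$ and simple ideals $\mathfrak g_1,\dots,\mathfrak g_s$, which are orthogonal for $(X,Y)=\operatorname{tr}XY$. We write $X^{(i)}$ for the component of $X$ in $\mathfrak g_i$, $|X|$ for the Hilbert–Schmidt norm and $\|X\|$ for the operator norm. The standard facts about roots and weights used below can be found in [13].

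**Definition 2.2.** Let $\kappa_i=\dim\mathfrak g_i/\operatorname{rank}\mathfrak g_i$ for $i\ge1$, and let $\kappa=\max_i\kappa_i$. If the generators commute, set $\kappa=1$.

The integer $\kappa_i-1$ is the Coxeter number of $\mathfrak g_i$. For instance, $\kappa=d+1$ for any number of copies of $\mathfrak{su}(d)$, and $\kappa=2N-1$ for matchgates. The classification of simple Lie algebras shows that $\dim\mathfrak g_i\le\kappa_i^2$, and that every non-trivial representation of $\mathfrak g_i$ has dimension at least $\kappa_i-1$.

## 3 Circuits with arbitrary generators

Our main result is the following.

**Theorem 1.** *For every gate set $\mathcal G$ and observable $\mathcal H$ there is a single $N$-qubit measurement with the following property. For any circuit (1), classical post-processing of its outcomes on $M$ copies of $\rho_{\boldsymbol\theta}$ gives unbiased estimates $\hat g_j$ of all the derivatives $\partial C/\partial\theta_j$, with*
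$$
\operatorname{Var}\hat g_j\le\frac{4(\kappa+1)\|G_j\|^2\|\mathcal H\|^2}{M}.
$$

*Proof*—By rescaling and averaging, we may take $\|\mathcal H\|=1$ and $M=1$. Let
$$
\hat G_j=(U_n\cdots U_{j+1})\,G_j\,(U_n\cdots U_{j+1})^\dagger .
$$
Then $\hat G_j\in\mathfrak g$, $\|\hat G_j\|=\|G_j\|$, and $\partial_jC=i\operatorname{tr}(\rho_{\boldsymbol\theta}[\hat G_j,\mathcal H])$.

*Step 1: applying the observable as a gate.* Put $\sigma(t)=e^{it\mathcal H}\rho_{\boldsymbol\theta}e^{-it\mathcal H}$. The function $\operatorname{tr}(\hat G_j\sigma(t))$ is a combination of exponentials $e^{i\omega t}$ with $|\omega|\le2$, and its derivative at zero is $\partial_jC$. We evaluate this derivative by Boas's formula, which also underlies the shift rules of Theis [14]. For $\ell\in\mathbb Z$ let
$$
t_\ell=\frac{(2\ell+1)\pi}{4},\qquad p_\ell=\frac{4}{\pi^2(2\ell+1)^2}.
$$
The $p_\ell$ sum to one. The Fourier series of the triangle wave gives $\sum_\ell p_\ell(-1)^\ell e^{i\omega t_\ell}=i\omega/2$ for $|\omega|\le2$. Hence
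$$
\partial_jC=\mathbb E_{\ell\sim p}\big[2(-1)^\ell\operatorname{tr}(\hat G_j\sigma(t_\ell))\big].\tag{2}
$$
It remains to estimate all elements of $\mathfrak g$ at once from one copy of $\sigma(t_\ell)$.

*Step 2: the measurement.* Let $K$ be the compact connected group with Lie algebra $i(\mathfrak g_1\oplus\dots\oplus\mathfrak g_s)$, and let $dk$ be its Haar probability measure. Fix a maximal commuting subspace $\mathfrak t\subseteq\mathfrak g$ and a set of positive roots. We regard roots and weights as elements of $\mathfrak t$. Normalise the root operators by $E_{-\alpha}=E_\alpha^\dagger$ and $\operatorname{tr}E_\alpha E_{-\alpha}=1$, so that
$$
[A,E_\alpha]=(\alpha,A)E_\alpha\quad(A\in\mathfrak t),\qquad[E_\alpha,E_{-\alpha}]=\alpha .
$$

Split the Hilbert space into orthogonal $\mathfrak g$-irreducible subspaces. For one such subspace $W$, let $d$ be its dimension, $\lambda$ its highest weight and $v$ a unit highest weight vector. Define
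$$
\Phi=\{\text{roots }\alpha:(\lambda,\alpha)>0\},\qquad\eta=\lambda+\sum_{\alpha\in\Phi}\alpha,\qquad f_X(k)=(\eta,k^\dagger Xk).
$$
Write $\Pi(k)=k|v\rangle\langle v|k^\dagger$ and $T(\varphi)=d\int\varphi(k)\Pi(k)\,dk$. Schur's lemma gives $T(1)=\mathbb I_W$. The operators $d\,\Pi(k)\,dk$, taken over all $W$, therefore form a measurement.

On outcome $(W,k)$ we estimate $X\in\mathfrak g$ by $f_X(k)$. We claim that, on $W$,
$$
T(f_X)=X,\qquad T(f_X^2)=X^2+T(q_X),\qquad q_X=\sum_{\alpha\in\Phi}(\eta,\alpha)|x_\alpha|^2,\tag{3}
$$
where $x_\alpha(k)=\operatorname{tr}(E_{-\alpha}k^\dagger Xk)$ is the coefficient of $E_\alpha$ in $k^\dagger Xk$.

To prove this, let $D_\alpha$ be the complexified left-invariant derivative on $K$ in the direction $E_{-\alpha}$. Thus $D_\alpha k=kE_{-\alpha}$ and $D_\alpha k^\dagger=-E_{-\alpha}k^\dagger$. For $\alpha>0$ we have $E_\alpha v=0$ and $\|E_{-\alpha}v\|^2=(\lambda,\alpha)$. It follows that $D_\alpha\Pi=kE_{-\alpha}|v\rangle\langle v|k^\dagger$, and so
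$$
X\Pi=(\lambda,k^\dagger Xk)\,\Pi+\sum_{\alpha\in\Phi}x_{-\alpha}D_\alpha\Pi .\tag{4}
$$
From $D_\alpha(k^\dagger Xk)=[k^\dagger Xk,E_{-\alpha}]$ we also obtain
$$
D_\alpha x_{-\alpha}=-(\alpha,k^\dagger Xk),\qquad D_\alpha f_X=(\eta,\alpha)x_\alpha .
$$
Multiply (4) by a smooth function $\varphi$ and integrate by parts. This gives
$$
X\,T(\varphi)=T(\varphi f_X)-T\Big(\sum_{\alpha\in\Phi}x_{-\alpha}D_\alpha\varphi\Big).
$$
Since $x_{-\alpha}=\overline{x_\alpha}$, the choices $\varphi=1$ and $\varphi=f_X$ prove (3).

*Step 3: the variance.* In App. A we show that every positive root satisfies
$$
(\lambda,\alpha)\le(\eta,\alpha)\le\kappa\,(\lambda,\alpha).\tag{5}
$$
The vectors $E_{-\alpha}v$ are orthogonal to each other and to $v$. The variance of $X$ in the state $kv$ is therefore $\sum_{\alpha\in\Phi}(\lambda,\alpha)|x_\alpha|^2$. This is at most $\|X\|^2$, so $q_X\le\kappa\|X\|^2$ and $T(f_X^2)\preceq(\kappa+1)\|X\|^2\,\mathbb I_W$.

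The complete procedure is to draw $\ell$, apply $e^{it_\ell\mathcal H}$, perform the measurement of Step 2, and return $\hat g_j=2(-1)^\ell f_{\hat G_j}(k)$ for every $j$. Each $\hat G_j$ is block diagonal with respect to the subspaces $W$, so (2) and (3) show that $\hat g_j$ is unbiased. Its second moment is at most $4(\kappa+1)\|G_j\|^2$. $\blacksquare$

The post-processing is a classical backward pass. Start from $Y_n=k\eta k^\dagger$, iterate $Y_{j-1}=U_j^\dagger Y_jU_j$, and read off $\hat g_j=2(-1)^\ell(G_j,Y_j)$. As in [1], the general theorem counts shots and does not promise an efficient implementation. We supply implementations in Secs. 4.1 and 5.

### 3.1 Generators that commute or anticommute

Pauli-generator circuits and both circuit classes of [1] satisfy a sharper statement.

**Theorem 2.** *Suppose that any two elements of $\mathcal G$ commute or anticommute. Then the estimator of Theorem 1 satisfies*
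$$
\operatorname{Var}\hat g_j\le\frac{4\kappa\|G_j\|^2\|\mathcal H\|^2}{M}.
$$
*The measurement consists of a random $N$-qubit unitary followed by a measurement in a fixed basis, with no auxiliary qubits.*

The main theorem of [1] lies within the case $\kappa=1$.

*Proof*—In App. B we establish three properties of each irreducible subspace $W$:

- (a) For $G\in\mathcal G$, the operator $G^2$ is a scalar $c^2$ on $W$, and at most one component $G^{(i)}$, $i\ge0$, is non-zero on $W$.
- (b) $\eta^{(i)}=\kappa_i\lambda^{(i)}$ for all $i\ge1$.
- (c) $W$ has an orthonormal basis of the form $k_1v,\dots,k_dv$ with $k_b\in K$.

Property (a) passes from $G_j$ to $X=\hat G_j$. If $X$ is a scalar on $W$, then $f_X^2=c^2$. Otherwise (b) gives $f_X=\kappa_i\langle kv|X|kv\rangle$ and $q_X=\kappa_i(c^2-f_X^2/\kappa_i^2)$. Substituting in (3),
$$
T(f_X^2)=(1+\kappa_i)c^2\,\mathbb I_W-T(f_X^2)/\kappa_i ,
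$$
and therefore
$$
T(f_X^2)=\kappa_ic^2\,\mathbb I_W.\tag{6}
$$
This proves the bound.

To perform the measurement, apply $k^\dagger$ for a Haar-random $k\in K$ and measure in the union of the bases (c). Report the outcome $k_bv\in W$ as $(W,kk_b)$. By invariance of $dk$, this is the measurement of Step 2. $\blacksquare$

### 3.2 Commuting-block circuits

In a commuting-block circuit [1], generators within a block commute, and the generators of any two blocks either all commute or all anticommute. Repeating blocks turns out to cost no further shots.

**Corollary 1.** *A commuting-block circuit built from $b$ distinct blocks, used in any order and any number of times, has $\kappa\le2^{b/2}+1$.*

*Proof*—A product of two generators from one block commutes with $\mathcal G$, so it is a scalar on $W$. On $W$, the generators of each block are therefore multiples of one involution. Products of these $b$ involutions span a space of dimension at most $2^b$, and by irreducibility they span all operators on $W$. Hence $d\le2^{b/2}$. Each $\mathfrak g_i$ acts non-trivially on some $W$, so $\kappa_i-1\le2^{b/2}$. $\blacksquare$

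The example in Sec. 4.1 of [1] alternates two blocks and has a DLA of exponential dimension. Theorem 2 replaces its $2B-1$ circuits on $N+1$ qubits by one randomised circuit on $N$ qubits, with variance at most $12\|\mathcal H\|^2/M$ for every $B$.

## 4 Limits of parallel gradient estimation

We now ask whether another estimator could do better. For $G\in\mathcal G$, put $G'=G-G^{(0)}$. Schur orthogonality gives, for any $A\in\mathfrak g$,
$$
\int_K(uG'u^\dagger,A)^2\,du=\sum_{i\ge1}\frac{|G^{(i)}|^2|A^{(i)}|^2}{\dim\mathfrak g_i}.\tag{7}
$$
Let $\mu(G)$ be the value of (7) at $A=\eta$, maximised over the subspaces $W$.

Take $\|\mathcal H\|=1$, and average the one-shot second moment of our estimator over the possible values $\hat G_j=uGu^\dagger$. By (7), the result is at most $4\mu(G)+4\|G^{(0)}\|^2$ for every input. The next theorem shows that the term $\mu(G)$ is unavoidable for every gate set.

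**Theorem 3.** *Let $G\in\mathcal G$. There are a circuit over $\mathcal G$ with $N+1$ additional idle qubits, a point $\boldsymbol\theta$, an observable with $\mathcal H^2=\mathbb I$, an input $\rho_*$, and a probability distribution $w$ on the indices with $G_j=G$, such that the following holds. Any gradient estimator that uses $M$ copies of an unknown input, and is unbiased for all inputs, satisfies on $\rho_*$*
$$
\sum_jw_j\operatorname{Var}\hat g_j\ge
\begin{cases}
\mu(G)/M&\text{for adaptive single-copy measurements,}\\
\mu(G)/M^2&\text{for arbitrary joint measurements.}
\end{cases}
$$
*If $\mathcal G$ consists of Pauli products and $\kappa>1$, one can choose $G$ and the circuit so that $\mu(G)=\kappa$ and $\kappa\le n\le2\kappa^4$.*

The proof, given in App. C, bounds a trace of the Fisher information in the manner of Gill and Massar [15]. It perturbs the maximally mixed state on $W$ in directions that coherent states detect at least as well as any other states.

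For every non-commuting Pauli gate set, the optimal worst-case single-copy variance thus lies between $\kappa/M$ and $4\kappa/M$. The upper value is attained. Take the generators $P\otimes Z$, where $P$ runs over the non-identity Pauli products on $N-1$ qubits, and take $\mathcal H=\mathbb I\otimes X$. Here $\kappa=2^{N-1}+1$. At $\boldsymbol\theta=0$, with the last qubit in a $Y$ eigenstate, the derivatives are $\pm2\langle P\rangle$. The bound of App. C for estimating the $\langle P\rangle$ then gives mean variance at least $4\kappa/M$.

### 4.1 Pauli gate sets with backpropagation scaling

To count time, we charge a Pauli rotation or measurement in proportion to its weight and give arithmetic operations unit cost. Compilation that is independent of $\boldsymbol\theta$ and of the input is done once and is not counted.

We also assume that $e^{it\mathcal H}$ costs at most a constant times a measurement of $\mathcal H$. This holds for Pauli products, and whenever $\mathcal H$ is measured by coherently computing its eigenvalue. For a Pauli sum $\sum_ah_aP_a$ one can instead sample a term with probability proportional to $|h_a|$, which replaces $\|\mathcal H\|$ by $\sum_a|h_a|$.

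**Corollary 2.** *Consider a family of Pauli gate sets and observables of unit norm.*

1. *If $\kappa$ is bounded on the family, then all circuits over these gate sets have backpropagation scaling. The overhead in time and memory is constant, classical post-processing included.*
2. *If $\kappa$ is unbounded, there is a sequence of such circuits with $n\to\infty$ for which every unbiased estimator of variance $\mathcal O(1)$ needs $\Omega(n^{1/8})$ copies of an unknown input, even with joint measurements.*

The second part follows from Theorem 3, which forces $M=\Omega(\sqrt\kappa)$. The first is proved in App. D.

## 5 Explicit constructions of non-commuting circuits

Outside the Pauli setting, constant overhead is possible even when $\kappa$ grows or the gates are black boxes. In both constructions below we keep Step 1, with the cost assumption above, and implement Step 2 by a standard measurement.

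### 5.1 Linear-optical circuits

Consider $m$ modes containing at most $p\ge1$ photons, with any input and any observable on this space. Let $G_j=\boldsymbol a^\dagger x_j\boldsymbol a$, where the Hermitian matrix $x_j$ is supported on at most two modes. These beam splitters and phase shifters generate all interferometers, including those used in boson sampling, and $\kappa$ can be as large as $m+1$.

After Step 1, perform heterodyne detection on every mode, with outcome $z\in\mathbb C^m$. We estimate $X=\boldsymbol a^\dagger x\boldsymbol a$ by $f=z^\dagger xz-\operatorname{tr}x$. To find its moments, work in the eigenmodes of $x$, with eigenvalues $\xi_b$ and photon numbers $\hat n_b$. Heterodyne moments are antinormally ordered, so $|z_b|^2$ and $|z_b|^4$ correspond to $\hat n_b+1$ and $(\hat n_b+1)(\hat n_b+2)$. Hence
$$
\mathbb Ef=\langle X\rangle,\qquad\mathbb Ef^2=\langle X^2\rangle+\sum_b\xi_b^2\langle\hat n_b+1\rangle .
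$$
For $X=\hat G_j$, the matrix $x$ is unitarily conjugate to $x_j$ and has rank at most two. Since $\|G_j\|=p\|x_j\|$, we obtain $\mathbb Ef^2\le(p^2+p+2)\|x_j\|^2\le4\|G_j\|^2$. The gradient estimator is therefore unbiased, with
$$
\operatorname{Var}\hat g_j\le\frac{16\|G_j\|^2\|\mathcal H\|^2}{M}
$$
for any number of modes and any depth. The backward pass $z\mapsto e^{i\theta_jx_j}z$ takes $\mathcal O(1)$ operations per gate.

By comparison, photonic parameter-shift rules use a number of circuits proportional to $pn$ [16]. Our method does require $e^{it\mathcal H}$, which is generally a non-linear optical operation. For classical light, backpropagation through interferometers goes back to [17].

### 5.2 Quantum signal processing circuits

Now let the circuit consist of $n$ Pauli rotations of one signal qubit, interleaved with $L\ge1$ calls to a black-box unitary $A$ controlled on that qubit. On the eigenspace of $A$ with eigenphase $\phi$, the generator conjugated by all later gates is
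$$
\hat G_j=\sum_{b=1}^3r_{jb}(\phi)\,\sigma_b .
$$
Here the $\sigma_b$ are the Pauli matrices, and the $r_{jb}$ are known trigonometric polynomials of degree at most $L$ with $\sum_br_{jb}^2=1$.

Phase estimation with $Q$ outcomes and a uniformly random phase offset, as in [18], returns $\hat\phi$ with $\hat\phi-\phi$ distributed according to the Fejér kernel. Thus
$$
\mathbb E\,e^{i\nu\hat\phi}=(1-|\nu|/Q)\,e^{i\nu\phi}\qquad\text{for integers }|\nu|\le Q .
$$
Let $Q$ be the power of two in $[L,2L)$. With probability $2/3$, use $2Q$ outcomes and set $\gamma=3$. Otherwise use $Q$ outcomes and set $\gamma=-3$. The damping terms cancel, so $\mathbb E[\gamma e^{i\nu\hat\phi}]=e^{i\nu\phi}$ for $|\nu|\le L$.

After Step 1, run this procedure and also measure a uniformly random $\sigma_b$, with result $y=\pm1$. Then $3y\gamma\,r_{jb}(\hat\phi)$ is unbiased for $\langle\hat G_j\rangle$. Its second moment is $27$, since $\hat\phi$ is independent of $b$. It follows that
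$$
\operatorname{Var}\hat g_j\le\frac{108\|\mathcal H\|^2}{M}.
$$
One shot uses fewer than $4L$ further calls to $A$ and $\mathcal O(\log 2L)$ further qubits. The backward pass rotates a single three-dimensional vector. The overhead is again constant.

## 6 Discussion

Commuting generators are the case $\kappa=1$ of a statement that holds for all circuits. For Pauli gate sets, Corollary 2 also addresses the expressivity question of [1]. If backpropagation scaling is required at every depth and for every observable, the DLA may have arbitrarily many simple ideals, but their sizes must be bounded.

Our lower bounds concern unbiased estimators, worst-case observables and copies of an unknown, possibly mixed, input. They do not cover biased methods such as [6], or methods that exploit a description of $V$. For gate sets outside Theorem 2, we have matched the lower bound only on average over the conjugates of a generator, and only up to a factor of four and the central term.

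## 7 Outlook

A natural question is whether the worst-case one-shot variance is always $\mathcal O(\|G\|^2+\mu(G))$. Since $\mu$ can be computed from highest weights, it also offers a way to screen an ansatz before designing its gradient circuit. Linear optics shows that this search can succeed for algebras of unbounded rank.

## A Proof of the root inequality

By additivity, it suffices to prove (5) for a simple root $\alpha$. Let $\delta=\eta-\lambda$ and $\alpha^\vee=2\alpha/|\alpha|^2$, and let $s_\alpha$ be the reflection in $\alpha$.

If $(\lambda,\alpha)=0$, then $s_\alpha$ permutes $\Phi$. Hence $(\delta,\alpha)=0$, and all three terms in (5) vanish.

Otherwise $(\lambda,\alpha^\vee)\ge1$. Suppose $\alpha$ belongs to $\mathfrak g_i$, and put $h=\kappa_i-1$. It is enough to show that $0\le(\delta,\alpha^\vee)\le h$. The sum of all positive roots pairs to $2$ with $\alpha^\vee$. A positive root $\beta\perp\lambda$ is a sum of simple roots other than $\alpha$, so $(\beta,\alpha^\vee)\le0$. Therefore
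$$
(\delta,\alpha^\vee)=2+S,\qquad S=\sum_{\beta>0,\ \beta\perp\lambda}|(\beta,\alpha^\vee)| .
$$
By integrality of the Cartan numbers,
$$
|(\beta,\alpha^\vee)|\le(\beta,\alpha^\vee)(\alpha,\beta^\vee)=4\cos^2\angle(\alpha,\beta).
$$
The ideal $\mathfrak g_i$ has $h\operatorname{rank}\mathfrak g_i$ roots, and its Weyl group acts irreducibly on their span. Schur's lemma then shows that $4\cos^2\angle(\alpha,\beta)$ sums to $4h$ over all roots $\beta$.

The roots $\pm\alpha$ contribute $8$ to this sum. Each $\beta$ that contributes to $S$ gives four further roots $\pm\beta,\pm s_\alpha\beta$ with the same squared cosine. These quadruples are disjoint because $s_\alpha\beta\not\perp\lambda$. Hence $8+4S\le4h$, that is, $2+S\le h$. $\blacksquare$

## B Structure of commuting or anticommuting generators

We prove properties (a)–(c). All operators in this appendix are restricted to $W$.

Each $G^2$ commutes with $\mathcal G$ and is thus a scalar. So every non-zero generator is a multiple of a Hermitian involution. Close these involutions under $(P,Q)\mapsto iPQ$ for anticommuting pairs, and call the resulting set, taken up to sign, $\mathcal P$. It spans $\mathfrak g|_W$.

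If $P,Q\in\mathcal P$ anticommute with the same generators, then $PQ$ is a scalar and $P=\pm Q$. Otherwise $PQ$ anticommutes with an involution and is traceless. Thus $\mathcal P$ is an orthogonal basis, and its elements have distinct sign patterns under conjugation by the generating involutions.

Every ideal is invariant under these conjugations, since $P=-ie^{i\pi P/2}$. It is therefore spanned by a subset of $\mathcal P$. If it contains $P$, and $Q$ anticommutes with $P$, then it contains $iPQ$ and hence $Q$. It follows that the non-trivial connected components $\mathcal C$ of the anticommutation graph of $\mathcal P$ span the simple ideals of $\mathfrak g|_W$. These ideals are the isomorphic images of those $\mathfrak g_i$ that act non-trivially on $W$. An isolated vertex is a scalar. This proves (a).

Fix a component $\mathcal C$ spanning the image of $\mathfrak g_i$. An element commuting with a subset of $\mathcal C$ involves only basis elements that commute with that subset. A maximal commuting subset of $\mathcal C$ therefore spans a Cartan subalgebra and has $r=\operatorname{rank}\mathfrak g_i$ elements. Every weight takes the values $\pm1$ on them. Cartan subalgebras are conjugate, and invariant inner products on $\mathfrak g_i$ are proportional. So the $\mathfrak g_i$ components of all weights of $W$ have equal length.

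This holds for each $i$, so all weights have length $|\lambda|$. Such weights are Weyl conjugates of $\lambda$ and have multiplicity one, which proves (c).

If $(\lambda,\alpha^\vee)\ge2$ for a root $\alpha$, then $\lambda-\alpha$ would be a shorter weight. The highest coroot of $\mathfrak g_i$ involves every simple coroot, so $\lambda^{(i)}$ must be a fundamental weight. By (5), $\eta^{(i)}=\zeta\lambda^{(i)}$ for some number $\zeta$.

To find $\zeta$, put $m_P(k)=\langle kv|P|kv\rangle$ for $P\in\mathcal C$. The sum $\sum_{P\in\mathcal C}m_P^2$ does not depend on $k$. Choose $kv$ to be a joint eigenvector of the maximal commuting subset. Every other element of $\mathcal C$ anticommutes with a member of that subset and has mean zero, so the sum equals $r$. By (3),
$$
1=\frac1d\operatorname{tr}\big(P\,T(\zeta m_P)\big)=\zeta\int m_P^2\,dk .
$$
Summing over $\mathcal C$ gives $\dim\mathfrak g_i=\zeta r$, so $\zeta=\kappa_i$. If $\mathfrak g_i$ acts trivially on $W$, then $\eta^{(i)}=\lambda^{(i)}=0$. This proves (b). $\blacksquare$

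## C Proof of Theorem 3

Assume $\mu=\mu(G)>0$, and fix a subspace $W$ that attains it.

*The circuit.* By Carathéodory's theorem there are finitely many $u_j\in K$ and probabilities $w_j$ such that, with $X_j=u_jG'u_j^\dagger$, the sum $\sum_jw_j(X_j,A)^2$ equals (7) for all $A$. Every element of the connected group generated by $\mathfrak g$ is a finite product of gates over $\mathcal G$ [19]. Concatenate the circuits $u_je^{-i\theta_jG}u_j^\dagger$ and set these $\theta_j$ to zero. Then $U=\mathbb I$ and $\hat G_j=u_jGu_j^\dagger$.

*The observable and the inputs.* Add a second $N$-qubit register and a control qubit. Let $F$ swap the two registers, and set
$$
\mathcal H=\sigma_x\otimes F,\qquad J=\frac{|0\rangle\otimes\mathbb I-i|1\rangle\otimes F}{\sqrt2}.
$$
The map $J$ is an isometry. For $X$ acting on the first register, direct multiplication gives $J^\dagger\,i[X,\mathcal H]\,J=X\otimes\mathbb I-\mathbb I\otimes X$. Let $\tau=\mathbb I_W/d$. On the input $J(\rho\otimes\tau)J^\dagger$ we then have
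$$
\partial_jC=\operatorname{tr}\big((\rho-\tau)\hat G_j\big).
$$
One copy of this input can be prepared from one copy of $\rho$. It therefore suffices to bound unbiased estimators of $\operatorname{tr}(\rho\hat G_j)$ at $\rho=\tau$, and we take $\rho_*=J(\tau\otimes\tau)J^\dagger$.

*The perturbation.* Write the non-central part of $\lambda$ as $\sum_am_a\omega_a$, with distinct fundamental weights $\omega_a$ and $m_a>0$. By (5), the non-central part of $\eta$ is $\sum_an_a\omega_a$ over the same indices, with $n_a>0$.

Let $\pi_a$ be the irreducible representation of highest weight $m_a\omega_a$. Embed $W$ in the tensor product of the $\pi_a$ by sending $v$ to the product of the highest weight vectors. For $X\perp\mathfrak g_0$, let $Z(X)$ be the compression to $W$ of $\sum_a(n_a/m_a)\pi_a(X)$, where $\pi_a$ acts on its own factor. Since $kv$ is a product state, $\langle kv|Z(X)|kv\rangle=f_X(k)$. Together with (3), this gives
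$$
\operatorname{tr}Z(X)=0,\qquad\frac1d\operatorname{tr}\big(Z(X_j)\hat G_j\big)=\int f_{X_j}^2\,dk=\mu .\tag{8}
$$

For $X\in\mathfrak g_i$, let $X_+\in\mathfrak t$ be its dominant conjugate. The largest eigenvalue of $\pi_a(X)$ is $m_a(\omega_a,X_+)$. The largest eigenvalue of $Z(X)$ is therefore at most $(\eta,X_+)\le|\eta^{(i)}||X|$. For any state $\sigma$ on $W$ we can thus write $\operatorname{tr}(\sigma Z(X))=(X,A)$ with $|A^{(i)}|\le|\eta^{(i)}|$ for all $i\ge1$. By (7),
$$
\sum_jw_j\big[\operatorname{tr}(\sigma Z(X_j))\big]^2\le\mu .\tag{9}
$$

*The Fisher information.* For small real $y$, the operator $(\mathbb I_W+yZ(X_j))/d$ is a state. Consider a measurement outcome on $M$ copies, with effect $E$. The derivative of its log-likelihood at $y=0$ is
$$
S_j=\sum_{l=1}^M\operatorname{tr}\big(\sigma_lZ(X_j)\big),
$$
where $\sigma_l$ is the $l$th marginal of $E/\operatorname{tr}E$. The likelihood ratio is a polynomial in $y$ with uniformly bounded coefficients, so we may differentiate the mean of any estimator of finite variance. Unbiasedness and (8) give $\mathbb ES_j=0$ and $\operatorname{Cov}(\hat g_j,S_j)=\mu$. By the Cauchy–Schwarz inequality,
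$$
\mu^2\le\Big(\sum_jw_j\operatorname{Var}\hat g_j\Big)\Big(\sum_jw_j\,\mathbb ES_j^2\Big).
$$
By (9), the last factor is at most $M^2\mu$ for any measurement.

For adaptive single-copy measurements, $\sigma_l$ is the normalised effect of the $l$th outcome. Its mean, given the earlier outcomes, is $\tau$. The terms of $S_j$ are then martingale differences, and the last factor is at most $M\mu$. Both bounds follow.

*Pauli gate sets.* Choose $\mathfrak g_i$ with $\kappa_i=\kappa$, a subspace $W$ on which it acts non-trivially, and a generator $G$ in the corresponding component $\mathcal C$ of App. B. Taking the trace of (6) gives $\mu(G)=\kappa$.

Conjugation by the gates $e^{-i\pi P/4}$, $P\in\mathcal G$, permutes $\mathcal C$ up to signs. The span of the orbit of $G$ is closed under commutators with $\mathcal G$, so it is an ideal. The orbit therefore covers $\mathcal C$, and each element is reached by a word $u_j$ of length less than $|\mathcal C|$.

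Use these words with uniform weights. Since $\mathcal C$ is an orthogonal basis with equal norms, (9) still holds. The circuit has between $|\mathcal C|\ge\kappa$ and $2|\mathcal C|^2\le2\kappa^4$ gates. $\blacksquare$

## D Implementation for Pauli generators

We give a variant of Step 2 that uses only Pauli measurements and has overhead polynomial in $\kappa$. Discard the generators that do not occur in the circuit. The simple ideals of the remaining DLA embed in those of $\mathfrak g$, so they still have dimension at most $\kappa^2$.

Treat each connected component $\Gamma$ of the anticommutation graph of the generators separately; operators from different components commute. Call two Pauli products in the Lie closure of $\Gamma$ equivalent if they anticommute with the same generators. By App. B there are $D\le\kappa^2$ classes. Choose a representative $R_a$ of least weight in each class.

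First measure two kinds of Pauli product:

- $G_jR_a$ for each gate in $\Gamma$, where $a$ is the class of $G_j$;
- $iR_aR_bR_c$ for each anticommuting pair $R_a,R_b$, where $c$ is the class of $iR_aR_b$.

These operators commute with all generators. Since they are products of generators, they also commute with each other. Measuring them leaves the mean of every $\hat G_j$ unchanged. An operator of the first kind has at most twice the weight of $G_j$. There are at most $D^2$ of the second kind, each of weight at most the total weight of the generators in $\Gamma$.

On the observed eigenspace, $G_j=\pm R_a$ and $iR_aR_b=\pm R_c$ with known signs. Conjugation by a gate is then a known rotation of $\mathbb R^D$ with $\mathcal O(D)$ non-zero entries. In particular, $\hat G_j=\sum_ac_{ja}R_a$ with $\sum_ac_{ja}^2=1$.

Now measure one uniformly random $R_a$, with result $y=\pm1$. The quantity $Dy\,c_{ja}$ is unbiased for $\langle\hat G_j\rangle$ and has second moment $D$. Propagating the $a$th coordinate vector backwards gives $c_{ja}$ for all $j$ in $\mathcal O(D)$ operations per gate.

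By (2), the gradient estimates have variance at most $4\kappa^2/M$. Each shot costs $\mathcal O(\kappa^4)$ times a shot of the original circuit, and uses one auxiliary qubit for the Pauli measurements. For bounded $\kappa$ all these overheads are constant, which proves the first part of Corollary 2. $\blacksquare$
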